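# A SHORT PROOF OF THE GRAMIAN CONDITION BEHIND MINIMUM TRACE FACTOR ANALYSIS AND THE GREATEST LOWER BOUND TO RELIABILITY

Claude

*Autonomous unpublished manuscript*

Ten Berge, Snijders and Zegers showed that a symmetric matrix $G$ is Gramian if $\operatorname{tr}T'GT\ge 0$ for all matrices $T$ with prescribed positive row lengths and any number of columns, while $GT=0$ for one of them. In this paper the theorem is proved by writing one matrix in two ways. No separation theorem, second-order optimality condition, rank argument or renormalization of rows is needed. The same expansion gives a direct proof of the principal application, that the global minimum sought by the modified Bentler-Woodward procedure yields the greatest lower bound to reliability. Singular covariance matrices are included.

Key words: positive semidefinite, communality, internal consistency, duality.

## 1. Introduction

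Let $\Sigma_x$ be a covariance matrix of order $n$, possibly singular, and consider the decompositions

$$\Sigma_x=\Sigma_t+\Sigma_e \tag{1}$$

in which $\Sigma_t$ is Gramian (positive semidefinite) and $\Sigma_e$ is diagonal. Minimum trace factor analysis (MTFA) asks for the decomposition with the largest $\operatorname{tr}\Sigma_e$. Constrained minimum trace factor analysis (CMTFA) adds the requirement that $\Sigma_e$ be nonnegative. If $1'\Sigma_x1>0$, the CMTFA solution gives the greatest lower bound to reliability, $1-\operatorname{tr}\Sigma_e/1'\Sigma_x1$ [Jackson & Agunwamba, 1977].

The methods of Bentler [1972] and Bentler and Woodward [1980] approach these problems through the function

$$f(T)=\operatorname{tr}T'\Sigma_xT. \tag{2}$$

For MTFA it is minimized over the set $L$ of matrices whose $n$ rows have length one. For CMTFA it is minimized over the set $M$ of matrices whose $n$ rows have length at least one. Ten Berge, Snijders and Zegers [1981], cited below as TSZ, justified this approach. Their Theorem 1 is a sufficient condition for a symmetric matrix to be Gramian. Their Theorems 2 and 3 infer from it that a global minimum of $f$, with the number of columns of $T$ left free, generates the MTFA or the CMTFA solution.

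Two kinds of proof are available for these results. The first uses convex analysis [Della Riccia & Shapiro, 1982], nowadays in the form of strong duality for semidefinite programs; cf. de Carli Silva and Tunçel [2015, Proposition 1] and Wang, Chang and Kolter [Note 1, Lemma 3.12]. These deductions are brief, but the duality theorem contains the whole difficulty and is itself usually proved by separating convex sets.

The second kind treats a nonsingular $T$ separately and otherwise perturbs $T$ along a vector orthogonal to its rows. TSZ do this explicitly, by renormalizing the perturbed rows and finding the limit of a difference quotient. Journée, Bach, Absil and Sepulchre [2010] and Boumal, Voroninski and Bandeira [2020, Proposition 3.1 and Corollary 3.2] replace that computation by the second-order necessary conditions for a constrained minimum.

The present paper offers simpler proofs; the theorems themselves are those of TSZ. Section 2 collects two routine facts. Theorem 1 is proved in Section 3, independently of these facts. Theorem 2 is deduced in Section 4, and Theorem 3 is given a direct proof in Section 5. That last proof adapts an argument of Barnett and Croke [2009] from quantum measurement theory. No result from the cited papers is used in any proof.

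## 2. Some Preliminary Facts

We write $\operatorname{diag}A$ for the diagonal matrix that has the same diagonal as $A$. As in TSZ, the number of columns of $T$ is not fixed. Row lengths and the trace $\operatorname{tr}T'GT=\operatorname{tr}GTT'$ depend on $T$ only through $TT'$, and every Gramian matrix is $TT'$ for a square $T$. It is therefore immaterial whether we allow at most $n$ columns, as TSZ do, or any number.

### *Lemma 2.1. A Decomposition With $\operatorname{tr}\Sigma_e=f(T)$ Is the Unique Solution*

Let $\Sigma_e$ satisfy the MTFA constraints and let $T\in L$, or let $\Sigma_e$ satisfy the CMTFA constraints and let $T\in M$. Denote the diagonal entries of $\Sigma_e$ by $\theta_i$ and the rows of $T$ by $t_i'$. Then $\operatorname{tr}\Sigma_e\le f(T)$, with equality if and only if

$$(\Sigma_x-\Sigma_e)T=0\qquad\text{and}\qquad\theta_i(t_i't_i-1)=0\ \text{ for all } i. \tag{3}$$

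In case of equality, $T$ minimizes $f$ over its set and $\Sigma_e$ gives the unique solution of the corresponding problem.

*Proof.* Every term on the right of

$$f(T)-\operatorname{tr}\Sigma_e=\operatorname{tr}T'(\Sigma_x-\Sigma_e)T+\sum_i\theta_i(t_i't_i-1) \tag{4}$$

is nonnegative, and all terms vanish precisely when (3) holds. Equality thus makes both $T$ and $\Sigma_e$ optimal. Any other optimal $\Sigma_e$ also satisfies $\Sigma_eT=\Sigma_xT$, and this equation determines the diagonal matrix $\Sigma_e$ because $T$ has no zero row. □

### *Lemma 2.2. The Minima of $f$ Over $L$ and $M$ Are Attained*

This is assumed tacitly by TSZ. It serves only to show that Theorems 2 and 3 apply to every covariance matrix.

*Proof.* The square matrices in $L$ form a compact set. For $M$ we may assume $\Sigma_x\ne0$. Let $Q$ be the orthogonal projector on the null-space of $\Sigma_x$. Let $N$ be the closed set of square matrices $U$ with $QU=0$ whose $i$th row has length at least one whenever the $i$th row of $Q$ is zero. A square $T\in M$ gives $(I-Q)T\in N$, and $U\in N$ gives $(U\mid cQ)\in M$ for large $c$. Neither operation changes $f$. On $N$ we have $f(U)\ge\lambda\operatorname{tr}U'U$, where $\lambda$ is the smallest positive eigenvalue of $\Sigma_x$. Hence the minimum is attained on $N$, and so on $M$. □

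## 3. The Sufficient Condition for a Gramian Matrix

For a positive definite diagonal matrix $D$, let

$$M(D)=\{T\mid \operatorname{diag}TT'=D^2\}. \tag{5}$$

*Theorem 1.* Let $G$ be symmetric, with $\operatorname{tr}T'GT\ge0$ for all $T\in M(D)$. Suppose that some $T_0\in M(D)$ satisfies $GT_0=0$, or merely $\operatorname{diag}GT_0T_0'=0$. Then $G$ is Gramian.

*Proof.* Suppose $a'Ga<0$. For a small $\eta>0$ the positive definite matrix $P=aa'+\eta I$ has $\operatorname{tr}GP<0$. Put $X=T_0T_0'$ and $E=\tfrac12D^{-2}\operatorname{diag}P$, and consider

$$Y=X+\varepsilon(P-EX-XE)=(I-\varepsilon E)X(I-\varepsilon E)+\varepsilon(P-\varepsilon EXE). \tag{6}$$

The first expression shows that $\operatorname{diag}Y=D^2$. The second shows that $Y$ is Gramian for small $\varepsilon>0$. Hence $Y=TT'$ for some $T\in M(D)$. Since $GX$ and $XG$ have zero diagonals and $E$ is diagonal, the first expression gives

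$$\operatorname{tr}T'GT=\operatorname{tr}GY=\varepsilon\operatorname{tr}GP<0, \tag{7}$$

a contradiction. □

The gain over the earlier proofs comes from using $P$ in place of $aa'$. The perturbation of TSZ amounts to adding $\varepsilon^2aa'$ to $X$ and rescaling the sum to the diagonal $D^2$. This produces a curve, whose behavior near $X$ must then be analyzed. A positive definite $P$ has room to absorb the term $EXE$, so we can move along a straight line, on which the diagonal is constant and the trace is known exactly. Moving in a strictly interior direction is a familiar device in optimization. Here the direction can be written down, and (6) is all the verification it needs.

For example, let $D=I$, $T_0=(1\ \ 1\ \ 1)'$ and

$$G=\begin{pmatrix}2&-1&-1\\-1&0&1\\-1&1&0\end{pmatrix},\qquad P=\begin{pmatrix}1&0&0\\0&3&-2\\0&-2&3\end{pmatrix}. \tag{8}$$

Then $GT_0=0$ and $\operatorname{tr}GP=-2$. With $\varepsilon=.2$, formula (6) gives the correlation matrix with $y_{12}=y_{13}=.6$ and $y_{23}=0$, for which $\operatorname{tr}GY=-.4$. Yet $t'Gt$ is 0 or 8 for every single column $t$ with entries $\pm1$. Thus the theorem would be false if the number of columns were fixed at that of $T_0$.

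## 4. Bentler's Method

Bentler's method seeks the minimum of $\operatorname{tr}T'\Sigma_0T$ over $L$, where $\Sigma_0=\Sigma_x-\operatorname{diag}\Sigma_x$. On $L$ this function differs from $f$ by a constant. For a minimizing $T_m$, both here and in Section 5, we define

$$X=T_mT_m',\qquad\Delta=\operatorname{diag}\Sigma_xX,\qquad\text{so that}\qquad\operatorname{tr}\Delta=f(T_m). \tag{9}$$

For rows of length one this is the known closed form of the Lagrange multipliers; cf. Journée et al. [2010]. We use it only as a definition.

*Theorem 2.* If $T_m$ minimizes $f$ over $L$, then $\Sigma_x-\Delta$ is Gramian, $(\Sigma_x-\Delta)T_m=0$, and $\Sigma_e=\Delta$ gives the unique MTFA solution.

*Proof.* Let $G=\Sigma_x-\Delta$. Then $\operatorname{diag}GX=0$, and $\operatorname{tr}T'GT=f(T)-f(T_m)\ge0$ for all $T\in L=M(I)$. By Theorem 1, $G$ is Gramian. The rest follows from (9) and Lemma 2.1. □

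TSZ state this result for $\Sigma_0+\Gamma^2$, where $\Gamma^2$ is the diagonal matrix determined by $(\Sigma_0+\Gamma^2)T_m=0$. Since $T_m$ has no zero row, $\Sigma_0+\Gamma^2=\Sigma_x-\Delta$.

## 5. The Modified Bentler-Woodward Procedure

This procedure seeks the minimum of $f$ over $M$. TSZ first solve the minimization problem for one row, in three cases, to obtain equations that hold at a minimum. They then pass to a subset of $M$ with fixed row lengths and apply Theorem 1. All of these steps can be omitted. Because rows in $M$ are allowed to be longer than one, the term $EXE$ does no harm and need not be absorbed.

*Theorem 3.* If $T_m$ minimizes $f$ over $M$, and $\Delta$ is given by (9), then $\Sigma_x-\Delta$ and $\Delta$ are Gramian, $(\Sigma_x-\Delta)T_m=0$, and $\Sigma_e=\Delta$ gives the unique CMTFA solution.

*Proof.* Let $a$ be any vector, and let $E$ be any diagonal matrix whose entries satisfy $2e_i\le a_i^2$. The matrix $T=\big((I-E)T_m\mid a\big)$ is in $M$, because its $i$th row has squared length at least $(1-e_i)^2+2e_i=1+e_i^2$. Therefore

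$$0\le f(T)-f(T_m)=a'\Sigma_xa-2\operatorname{tr}E\Delta+\operatorname{tr}\Sigma_xEXE. \tag{10}$$

Apply this to $\varepsilon a$ and $\varepsilon^2E$, divide by $\varepsilon^2$, and let $\varepsilon$ tend to zero. The last term disappears, leaving

$$a'\Sigma_xa\ge2\operatorname{tr}E\Delta. \tag{11}$$

The choice $2e_i=a_i^2$ gives $a'(\Sigma_x-\Delta)a\ge0$. The choice $a=0$, with one $e_i=-1$ and the others zero, shows that each diagonal entry $\delta_i$ of $\Delta$ is nonnegative. The rest follows from (9) and Lemma 2.1. □

It remains to verify that $\Delta$ is the matrix which TSZ associate with $T_m$. Let $R_i'$ be row $i$ of $\Sigma_0$, and let $\sigma_i^2$ be the $i$th variance. Their equations (53) and (54) prescribe the communality $\min(\sigma_i^2,\|R_i'T_m\|)$. By (3),

$$R_i'T_m=-(\sigma_i^2-\delta_i)t_i', \tag{12}$$

where $0\le\sigma_i^2-\delta_i\le\sigma_i^2$ by Theorem 3. If $t_i$ has length one, then $\sigma_i^2-\delta_i=\|R_i'T_m\|\le\sigma_i^2$. If it is longer, then $\delta_i=0$ by (3), and $\|R_i'T_m\|\ge\sigma_i^2$. In both cases $\sigma_i^2-\delta_i$ is the prescribed value.

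Together with Lemma 2.2, Theorem 3 shows that for every covariance matrix

$$\max\operatorname{tr}\Sigma_e=\min_{T\in M}\operatorname{tr}T'\Sigma_xT, \tag{13}$$

the maximum being taken under the CMTFA constraints. This is the equality in formula (45) of TSZ. As in their paper, the statement concerns the global minimum and does not assert that the iterations reach it from every start.

Two ideas in the last proof come from earlier work. Appending a column is, in effect, what TSZ do with their orthogonal vector, and Journée et al. [2010] use it to leave a saddle point. Barnett and Croke [2009], for the different constraint that several Gramian matrices sum to the identity, contract a supposed optimum by a congruence and add a term of rank one. They too prove semidefiniteness first and obtain the stationary equations afterwards. What the present argument adds is that the identity $(1-e)^2+2e=1+e^2$ keeps the perturbed matrix in $M$ without normalization, so that both CMTFA constraints follow from the single inequality (11).

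## REFERENCE NOTE

1. Wang, P.-W., Chang, W.-C. & Kolter, J. Z. *The Mixing method: Low-rank coordinate descent for semidefinite programming with diagonal constraints.* arXiv:1706.00476, 2017.
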